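\documentclass[aps,prx,twocolumn,longbibliography,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\nn}[1]{\|#1\|_{*}}

\begin{document}

\title{Exact Sample Complexity of Entanglement Detection for Random Low-Rank States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Much is known about which entanglement criteria detect a random mixed state, and much less about how many copies an experiment needs. We consider two subsystems of equal size and total dimension $d$ that share a Haar-random pure state with a $k$-dimensional environment. A protocol may measure $T$ copies jointly in any way, and must have false-alarm probability at most a fixed $\alpha$ on every separable state. For $1\ll k\ll d$ we determine the optimal detection probability up to a vanishing error. It is $\Phi(\Phi^{-1}(\alpha)+\Delta)$, where $\Phi$ is the normal distribution function and $3\Delta^2=T^2(1/k-1/\sqrt d)_+^2+T^3/k^4$. This gives the sample complexity with its leading constant. The complexity is of order $k$ when $k$ is at most a fixed fraction of $\sqrt d$, and of order $k^{4/3}$ when $k\ge\sqrt d$. The optimum is attained by measuring four commuting observables taken from the purity and $p_3$-PPT criteria. The proof also shows that a three-party GHZ state of local dimension $n$, rotated by independent local Haar unitaries, is a $T$-design with vanishing error exactly when $T=o(n^{4/3})$.
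\end{abstract}

\maketitle

\textbf{Introduction.}
An entanglement criterion (EC) is a condition on a density matrix that rules out separability \cite{GuhneToth}. An experiment holds only finitely many copies of the state. It therefore needs an entanglement detection protocol (EDP), which measures these copies and errs with some probability. Liu and Wei \cite{LiuWei} formalized this distinction and showed that a task can be easy for an EC and exponentially hard for every single-copy EDP. They asked whether good EC give good EDPs, whether EDPs have a fundamental limitation, and how far quantum resources can reduce their cost.

The standard benchmark for such questions is a $d$-dimensional bipartite system that shares a random pure state with a $k$-dimensional environment \cite{ZS}. For EC this benchmark is well understood. The state is entangled up to $k\approx d^{3/2}$ \cite{ASY}. The positive partial transposition (PPT) criterion detects it up to $k\approx4d$ \cite{Aubrun}, and the $p_3$-PPT criterion \cite{Elben} up to $k\approx d$ \cite{Carrasco,LancienMcShane}. Any EC built from single-copy expectation values needs $\tilde\Omega(k)$ observables \cite{Fundamental}.

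These results do not count copies. Ref.~\cite{LiuWei} proves a tight bound for pure states and a lower bound $\Omega((dk)^{1/4})$ for mixed states, both for single-copy measurements. Later work treats product testing with single-copy and PPT measurements \cite{Beckey,Akresh}. None of these bounds applies once quantum memory is allowed. For joint measurements, B\u{a}descu and O'Donnell \cite{BO} proved that worst-case separability testing needs $\Omega(d)$ copies, by comparing a random state with the maximally mixed state. In our benchmark that comparison cannot give more than order $k$, because that many copies reveal the purity \cite{CHW,OW}.

In this work, we solve the problem with arbitrary quantum memory for $1\ll k\ll d$. We find the whole asymptotic trade-off among the number of copies, the detection probability, and the false-alarm probability. This answers the three questions above in that range. EDPs have a fundamental limitation that no quantum resource removes. Two elementary EC, measured jointly on all copies, reach this limit including its constant. At $k=\sqrt d$, where the first of these EC stops working, the cost of the best EDP jumps from order $d^{1/2}$ to order $d^{2/3}$.

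\textbf{EC and EDP.}
Throughout, subsystems $A$ and $B$ both have dimension $\sqrt d$.

\begin{definition}
The distribution $\pi_{d,k}$ is the law of the reduced state on $AB$ of a Haar-random pure state in $\mathbb C^{d}\otimes\mathbb C^k$.
\end{definition}

Any protocol that consumes $T$ copies, whatever memory or adaptivity it uses, reports ``entangled'' with probability $\Tr(M\rho^{\otimes T})$ for some $0\le M\le\I$.

\begin{definition}
An EDP has level $\alpha$ if $\Tr(M\sigma^{\otimes T})\le\alpha$ for every separable $\sigma$. The optimal detection probability is
\begin{equation}
\beta_{d,k}(T,\alpha)=\max_{M}\ \underset{\rho\sim\pi_{d,k}}{\E}\Tr(M\rho^{\otimes T}),
\end{equation}
where the maximum is over EDPs of level $\alpha$.
\end{definition}

Ref.~\cite{LiuWei} mixes $\pi_{d,k}$ equally with one particular distribution of product states, and postulates constant completeness and soundness. Here the separable component is arbitrary, as a certificate of entanglement requires. The two postulates hold for every separable component precisely when the detection probability exceeds the worst false-alarm probability by a constant.

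Let $\Gamma$ denote partial transposition. We write $p_j=\Tr\rho_j^2$ for $j\in\{A,B,AB\}$, and $p_\Gamma=\Tr[(\rho^\Gamma)^3]$. We need the purity criterion \cite{Horodecki} and the $p_3$-PPT criterion \cite{Elben}.

\begin{fact}\label{fact:EC}
Every separable state satisfies $p_{AB}\le\min(p_A,p_B)$ and $p_{AB}^2\le p_\Gamma$.
\end{fact}

\textbf{Optimal Detection Probability.}
Let $\Phi$ be the standard normal distribution function and $x_+=\max(x,0)$. Define
\begin{equation}
\Delta_2=\frac{T}{\sqrt3}\Big(\frac1k-\frac1{\sqrt d}\Big)_+,\qquad
\Delta_3=\frac{T^{3/2}}{\sqrt3\,k^2},
\end{equation}
and $\Delta=(\Delta_2^2+\Delta_3^2)^{1/2}$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$. Let $d,k\to\infty$, and let $T$ depend on them arbitrarily.

(a) If $k=O(d)$, then
\[
\beta_{d,k}(T,\alpha)\le\Phi\big(\Phi^{-1}(\alpha)+\Delta\big)+o(1).
\]

(b) If $\limsup k/d<1$, then
\[
\beta_{d,k}(T,\alpha)\ge\Phi\big(\Phi^{-1}(\alpha)+(1-\tfrac kd)\Delta\big)-o(1).
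\]

In particular, for $k=o(d)$,
\begin{equation}\label{eq:main}
\beta_{d,k}(T,\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\Delta\big)+o(1).
\end{equation}
\end{theorem}

Solving Eq.~\eqref{eq:main} for $T$ gives the sample complexity.

\begin{corollary}\label{cor:T}
Fix $0<\alpha<\beta<1$ and put $z=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$. For $1\ll k\ll d$, the least number of copies with which an EDP of level $\alpha$ reaches detection probability $\beta$ is $1+o(1)$ times
\begin{equation}
\begin{cases}
\dfrac{\sqrt3\,z\,k}{1-k/\sqrt d}, & \sqrt d-k\gg d^{1/3},\\[3mm]
(3z^2)^{1/3}\,k^{4/3}, & k\ge\sqrt d .
\end{cases}
\end{equation}
\end{corollary}

Equation~\eqref{eq:main} also describes the window of width $d^{1/3}$ between the two cases. Completeness $1/4$ and soundness $5/6$, the values used in Ref.~\cite{LiuWei}, correspond to $\alpha=1/12$ and $\beta=5/12$. The cost is then about $2.03\,k$ for $k\ll\sqrt d$ and $1.60\,k^{4/3}$ for $k\ge\sqrt d$.

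The proof is in the appendices, and we describe its ideas here. An optimal EDP can be taken invariant under local unitaries, so it sees a state only through its polynomial invariants. For part (a), we construct separable states whose quadratic and cubic invariants are as close to those of $\pi_{d,k}$ as Fact~\ref{fact:EC} allows when $k\ll d$. For $k\ge\sqrt d$, only $p_\Gamma$ differs detectably. It remains to show that all other invariants are useless, even to a measurement on far more than $k$ copies.

We do this in two steps. Proposition~\ref{prop:three} shows that, for the states we need and $T=O(k^{4/3})$, every invariant EDP responds only to invariants of degree at most three. We may therefore replace both hypotheses by models that consist of a little white noise and many small independent terms. Proposition~\ref{prop:gauss} then exchanges the terms of one model for those of the other, as in Lindeberg's method \cite{Chatterjee}. Along this path, the derivative of the many-copy state is close in trace norm to the state times one asymptotically normal observable. This gives the exact curve.

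Moment matching under Poisson sampling comes from classical distribution testing \cite{Valiant}. The exponent $4/3$ is known from the estimation of the third R\'enyi entropy \cite{AISW}, and appears in numerical work on spectra with matching moments \cite{PTTW}. Those works concern the spectrum of a single system, which does not determine separability.

For part (b), we estimate each $p_j$ by averaging a SWAP operator over all pairs of copies, as in Ref.~\cite{BOW}. We estimate $p_\Gamma$ by a similar average over triples. The four estimators $\hat p_A,\hat p_B,\hat p_{AB},\hat p_\Gamma$ commute. After checking that the purities are small, the protocol thresholds a linear combination of
\begin{equation}\label{eq:Z23}
\begin{aligned}
Z_2&=\tfrac{T}{\sqrt3}\big[\hat p_{AB}-\tfrac12(\hat p_A+\hat p_B)\big],\\
Z_3&=\tfrac{T^{3/2}}{\sqrt3}\big[\hat p_{AB}^{\,2}-\hat p_\Gamma\big].
\end{aligned}
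\end{equation}

At $k=\sqrt d$, the separable state in our proof is the two-party marginal of a GHZ state. This has a consequence outside entanglement detection.

\begin{corollary}\label{cor:GHZ}
Apply three independent Haar-random local unitaries to $n^{-1/2}\sum_{i=1}^n|iii\rangle$ and call the resulting state $\varphi$. Let $\psi$ be a Haar-random pure state on $(\mathbb C^n)^{\otimes3}$. As $n\to\infty$, uniformly in $T$,
\[
\tfrac12\big\|\E\varphi^{\otimes T}-\E\psi^{\otimes T}\big\|_1=2\Phi\Big(\sqrt{\tfrac{T^3}{12n^4}}\Big)-1+o(1).
\]
\end{corollary}

Lee, Kwon, and Cho \cite{LKC} bounded the design error of locally randomized GHZ states by $O(T^2/n)$, which vanishes for $T\ll n^{1/2}$. For three parties, the true threshold is $n^{4/3}$.

\textbf{Discussion.}
We draw three conclusions for random states with $1\ll k\ll d$. Firstly, entanglement detection needs a number of copies exponential in the number of environment qubits, even with unlimited quantum memory. Secondly, stronger EC do not give cheaper EDPs. Full PPT, realignment, and symmetric extensions cannot improve even the leading constant achieved with Fact~\ref{fact:EC}. Thirdly, the threshold of one particular EC can be a singularity of the optimal cost over all EDPs.

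Some ranges remain open. When $k/d$ tends to a constant in $(0,1)$, Theorem~\ref{thm:main} gives $\Theta(k^{4/3})$ copies but not the constant. We do not determine the complexity for $k\ge d$, which includes the bound-entangled states, or the exact trade-off for bounded $k$. Our optimal protocol also acts jointly on $A$ and $B$. It would be valuable to know the additional cost for two laboratories linked only by classical communication.

\appendix
\onecolumngrid

\section{Notations and Auxiliary Lemmas}\label{sec:notation}

Put $n=\sqrt d$ and $\nu=\min(k,n)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The letter $C$ denotes constants that may change from line to line, and $a\lesssim b$ means $a\le b(\log k)^C$. ``Invariant'' refers to local unitaries $U_A\otimes U_B$.

The function $\beta_{d,k}$ is nondecreasing in $T$. By passing to subsequences, it is therefore enough to prove Theorem~\ref{thm:main} when $\Delta_2$ and $\Delta_3$ converge and $\Delta$ has a limit in $(0,\infty)$. From now on these symbols denote the limits. Then
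\begin{equation}\label{eq:range}
k/C\le T\le Ck^{4/3},\qquad \delta:=\sqrt T/k=O(k^{-1/3}).
\end{equation}

For $\pi\in S_m$, let $|\pi|$ be $m$ minus the number of cycles, and let $W_\pi$ permute $m$ registers. For $g=(g_A,g_B)\in S_m^2$, put $W_g=W_{g_A}\otimes W_{g_B}$ and $p_g(Y)=\Tr(W_gY^{\otimes m})$. Let $\mc G_m$ be the set of \emph{connected} pairs, those that generate a transitive group. We use the Riemann--Hurwitz inequality: if $\pi_1,\dots,\pi_r\in S_m$ generate a transitive group and their product is the identity, then $\sum_i|\pi_i|\ge2m-2$.

\emph{Poisson sampling.} For $Y\ge0$, define the state $\mc P(Y)=e^{-\Tr Y}\bigoplus_{t\ge0}Y^{\otimes t}/t!$, with expectations $\langle\cdot\rangle_Y$. A \emph{test} is an operator $M=\bigoplus_tM_t$ with $0\le M_t\le\I$ that commutes with permutations of the copies. Its response is the entire function $F(Y)=\Tr[M\mc P(Y)]$. The state $\mc P(T\rho)$ holds a Poisson number of copies, which lies within $T\pm T^{2/3}$ with probability $1-o(1)$. Multiplying $T$ by $1+o(1)$ does not change $\Delta$. We may thus prove both parts of Theorem~\ref{thm:main} for tests on $\mc P(T\rho)$, and in part (a) we may assume $M_t=0$ for $t>2T$. In part (b), level $\alpha+o(1)$ suffices by continuity in $\alpha$.

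For a permutation-symmetric operator $K$ on $m$ copies, let $\Sigma(K)$ be the sum of $K$ over all ordered $m$-tuples of distinct copies. Given $Y$, define the analogues $I_m(K)$ of multiple Poisson integrals \cite{LastPenrose} by linear extension of
\begin{equation}
E(B):=e^{-\Tr(YB)}\bigoplus_t(\I+B)^{\otimes t}=\sum_m\frac{I_m(B^{\otimes m})}{m!}.
\end{equation}
Comparing coefficients gives
\begin{equation}\label{eq:hoeffding}
\Sigma(K)=\sum_{j=0}^m\binom mj I_j\Big(\Tr_{j+1,\dots,m}\big[K(\I\otimes Y^{\otimes(m-j)})\big]\Big).
\end{equation}
Also $\langle E(B_1)\cdots E(B_r)\rangle_Y=\exp\Tr\big[Y\big(\prod_i(\I+B_i)-\I-\sum_iB_i\big)\big]$, which gives
\begin{equation}\label{eq:diagram}
\langle I_{m_1}(K_1)\cdots I_{m_r}(K_r)\rangle_Y=\sum_\Pi\Tr\big[Y^{\otimes|\Pi|}K_1\cdots K_r\big].
\end{equation}
Here $\Pi$ partitions the $m_1+\dots+m_r$ slots into blocks of size at least two, with no two slots of one factor in the same block. Each block carries one copy, and $K_i$ acts on the blocks that contain its slots.

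For an operator $J$ on $m$ copies of a $D$-dimensional space, put $\nn{J}=D^{m/2}\|J\|_2$. This norm is multiplicative under tensor products, and $\nn{\I/D}=1$, $\|J\|_1\le\nn J$, and $\nn{KJ}\le\|K\|\nn J$.

\begin{lemma}\label{lem:deriv}
Let $Y\ge0$ and write $F(Y+H)=\sum_m\Tr[A_m(Y)H^{\otimes m}]/m!$ with $A_m=A_m(Y)$ permutation symmetric. Then (i) $\|A_m\|\le2^m$; (ii) $\langle MI_m(K)\rangle_Y=\Tr(A_mKY^{\otimes m})$; and (iii) if $Y\ge w\I/D$, then $|\Tr(A_mJ)|\le\sqrt{m!/w^m}\,\nn J$.
\end{lemma}
\begin{proof}
The function $F(Y+\cdot)$ is the response of the test $M'_j=e^{-\Tr Y}\sum_t\Tr_{j+1,\dots,j+t}[M_{j+t}(\I\otimes Y^{\otimes t})]/t!$. Expanding $e^{-\Tr H}$ writes $A_m$ as a signed sum of $2^m$ operators $M'_j\otimes\I$, which proves (i). Part (ii) follows from $\langle ME(B)\rangle_Y=F(Y+BY)$. By (ii), Cauchy--Schwarz, and Eq.~\eqref{eq:diagram},
\[
\Tr(A_m^2Y^{\otimes m})=\langle MI_m(A_m)\rangle_Y\le\sqrt{m!\Tr(A_m^2Y^{\otimes m})}.
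\]
Hence $(w/D)^m\|A_m\|_2^2\le m!$, which proves (iii).
\end{proof}

Let $S_j$ swap subsystem $j\in\{A,B,AB\}$ of two copies. Let $S_\Gamma=\frac12(W_g+W_{g^{-1}})$ with $g=((123),(132))$. Our estimators are $\hat p_j=\Sigma(S_j)/T^2$ and $\hat p_\Gamma=\Sigma(S_\Gamma)/T^3$. They commute, because $\hat p_A$ and $\hat p_B$ commute with every $W_g$, and $\hat p_{AB}$ is a combination of permutations of the copies. For a state $\rho$ and $Y=T\rho$, put
\[
X_j=\frac{T(\hat p_j-p_j)}{\sqrt2},\quad X_\Gamma=\frac{T^{3/2}(\hat p_\Gamma-p_\Gamma)}{\sqrt3},\qquad
X_j'=\frac{I_2(S_j)}{\sqrt2\,T},\quad X'_\Gamma=\frac{I_3(S_\Gamma)}{\sqrt3\,T^{3/2}}.
\]
Let $\kappa=\max(\|\rho\|,\|\rho_A\|,\|\rho_B\|)$ and $\theta=\max(\|\rho\|,\|\rho_A\|\|\rho_B\|)$. The next lemma is a bipartite relative of Kerov's central limit theorem for class sums; see Ref.~\cite{Hora} for the moment method in that setting.

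\begin{lemma}\label{lem:clt}
For every state,
\begin{equation}\label{eq:var}
\Var\hat p_j=\frac2{T^2}+\frac{4\Tr\rho_j^3}{T},\qquad
\Var\hat p_\Gamma\le C\Big(\frac1{T^3}+\frac{\theta p_{AB}}{T^2}+\frac{\theta\|\rho^\Gamma\|_4^4}{T}\Big).
\end{equation}
Let $v=(v_A,v_B,v_{AB},v_\Gamma)$ be a convergent sequence of real vectors, $X=\sum_iv_iX_i$, and $X'=\sum_iv_iX'_i$. Suppose that $T\to\infty$, $\kappa\to0$, and $T\theta p_{AB}\to0$. Unless $v_\Gamma=0$, suppose $T^2\theta\|\rho^\Gamma\|_4^4\to0$. Unless $v_A=v_B=0$, suppose $T(\Tr\rho_A^3+\Tr\rho_B^3)\to0$. Then $\langle(X-X')^2\rangle\to0$, and $X$ converges in law and in second moment to a centered normal variable of variance $\lim|v|^2$.
\end{lemma}
\begin{proof}
We first show that $|p_h(\rho)|^2\le\kappa$ whenever $h\in S_m^2$ is not the identity. Let $|\psi\rangle$ purify $\rho$, and consider a position moved by $h$. In $W_h|\psi\rangle^{\otimes m}$, the three registers at this position do not all come from the same copy. Their state is therefore a product across one of the three cuts, and its overlap with $\proj\psi$ is at most $\kappa$. Monotonicity of fidelity gives the claim.

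Now apply Eq.~\eqref{eq:diagram} to a moment of $X'$. Partitions that are not pairings carry a negative power of $T$. By the claim, only terms $W_{g_1}\cdots W_{g_r}$ with $g_1\cdots g_r$ equal to the identity survive. In such a term, each nontrivial $A$-part is one cycle through all blocks of its factor. Group these cycles into classes connected by shared blocks. A class of $r'$ cycles on $P$ blocks has $\sum|\pi|\le2P-r'$, so $r'\le2$ by Riemann--Hurwitz. The class thus consists of two inverse cycles on the same blocks. The same holds for $B$. Hence the factors are matched in mutually inverse pairs, which gives Wick's formula with $\langle X'_iX'_j\rangle\to\delta_{ij}$. All moments of $X'$ therefore converge to the normal ones.

By Eq.~\eqref{eq:hoeffding}, $X-X'=T^{-1/2}I_1(B_1)+T^{-1}I_2(B_2)$. Here $B_1$ is a bounded combination of the $\sqrt T\rho_j$ and $T[(\rho^\Gamma)^2]^\Gamma$, and $B_2$ is a bounded multiple of $\sqrt T S_{AB}(\rho_{A_1B_2}+\rho_{A_2B_1})$. In any state $\omega=W_h\rho^{\otimes m}W_h^\dagger$, the marginal on a pair $A_xB_y$ is $\rho$ or $\rho_A\otimes\rho_B$. Thus
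\[
\Tr(\omega B_i^2)\le C\Big(T\theta p_{AB}+v_\Gamma^2T^2\theta\|\rho^\Gamma\|_4^4+v_A^2T\Tr\rho_A^3+v_B^2T\Tr\rho_B^3\Big).
\]
These expressions and the orthogonality of different $I_m$ give Eq.~\eqref{eq:var}. Applying Cauchy--Schwarz to each term of Eq.~\eqref{eq:diagram} also gives $\langle X'^a(X-X')^2X'^a\rangle\to0$ for every fixed $a$.

Finally, let $\xi$ be a vector purifying $\mc P(Y)$. Given $z\notin\mathbb R$ and $\eta>0$, choose a polynomial $Q$ such that $(x-z)Q(x)$ is within $\eta$ of $1$ in $L^2$ of the limiting normal law. We have shown $\|(X-X')Q(X')\xi\|\to0$. Hence both $(X-z)^{-1}\xi$ and $(X'-z)^{-1}\xi$ are within $(\eta+o(1))/|\mathrm{Im}\,z|$ of $Q(X')\xi$. The laws of $X$ and $X'$ therefore have the same limiting Stieltjes transform.
\end{proof}

We also need standard estimates for $\rho\sim\pi_{d,k}$. Means are given by
\begin{equation}\label{eq:wick}
\E p_h(\rho)=\prod_{i=0}^{m-1}\Big(1+\frac i{kd}\Big)^{-1}\sum_{\pi\in S_m}k^{-|\pi|}n^{-|\pi h_A|-|\pi h_B|}.
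\end{equation}
The Poincar\'e inequality on the sphere bounds the variance of a polynomial with gradient $G(\rho)$ by $C\,\E\Tr(\rho G^2)/(kd)$. With the usual bounds on extreme singular values of Gaussian matrices \cite{ABMB}, these give the following.

\begin{fact}\label{fact:random}
Let $k\to\infty$ and $k=O(d)$. The following hold in probability. We have $\|\rho\|=O(1/k)$, and the eigenvalues of $\rho_A$ and $\rho_B$ are $(1+O(k^{-1/2}))/n$. If $k=O(n)$, the nonzero eigenvalues of $\rho$ are $(1+O(n^{-1/2}))/k$. Moreover,
\[
p_A,p_B=\tfrac1n+O\big(\tfrac1{nk}\big),\quad p_{AB}=\tfrac1k+\tfrac1d+O\big(\tfrac1{k^2}\big),\quad
\Tr\big(\rho-\tfrac{\I}{d}\big)^3=\tfrac{1+o(1)}{k^2},\quad p_\Gamma=\tfrac3{kd}+\tfrac1{d^2}+O\big(\tfrac1{k^2n}\big).
\]
\end{fact}

\section{Reduction to Quadratic and Cubic Invariants}\label{sec:three}

Let $M$ be an invariant test with $M_t=0$ for $t>2T$. By Schur--Weyl duality, $M_t=\sum_{g\in S_t^2}M_t(g)W_g$. Setting the absent irreducible components to zero, we can choose the coefficients so that $0\le M_t\le1$ holds in the group algebra. The test is then defined in every local dimension, consistently with local isometries. Taking the normalized trace of $M_t^2$ in the regular representation gives $\sum_g|M_t(g)|^2\le1$.

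Let $\gamma$ run over connected pairs of size $|\gamma|\le2T$, up to simultaneous conjugation. Let $a_\gamma$ be the number of permutations commuting with both members of $\gamma$. The class of size one is denoted by $\bullet$. Put $x(Y)=(p_\gamma(Y))_\gamma$. Then
\begin{equation}\label{eq:f}
F(Y)=f(x(Y)),\qquad f(x)=e^{-x_\bullet}\sum_t\frac1{t!}\sum_{g\in S_t^2}M_t(g)\,x^g,
\end{equation}
where $x^g$ is the product of the $x_\gamma$ over the orbits of $g$.

Call $x$ \emph{physical} if it is a limit of vectors $x(Y)$ with $Y\ge0$, in any dimensions, and call $x_\bullet$ its trace. Physical vectors satisfy $|x_\gamma|\le x_\bullet^{|\gamma|}$. They are closed under addition, since $x(Y\oplus Y')=x(Y)+x(Y')$ when the supports are orthogonal on both $A$ and $B$. We need four examples, all limits as $N\to\infty$. The matrix $\ell\I/N^2$ gives white noise $\ell\mathbf e$, whose only nonzero coordinate is the trace. The matrices $\ell\proj0\otimes\I/N$, $\ell\,\I/N\otimes\proj0$, and $\ell$ times a maximally entangled state give the \emph{pieces} of types $A$, $B$, and $AB$. A piece has one nonzero coordinate of each size $m$, equal to $\ell^m$. For $m=2$, it is the purity of the same type.

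Put $w=T/2$ and
\[
\|u\|_w^2=\sum_{|\gamma|\ge2}\frac{|u_\gamma|^2}{a_\gamma w^{|\gamma|}}=\sum_{m=2}^{2T}\frac1{m!\,w^m}\sum_{g\in\mc G_m}|u_g|^2 .
\]
Let $x^{\le m}$ be $x$ with all coordinates of size greater than $m$ set to zero. A sequence of physical vectors is \emph{regular} if $x_\bullet=T$, if $x_\gamma=O(T^{|\gamma|}/k^{|\gamma|-1})$ for $|\gamma|=2,3$, and if one of the following holds:
\begin{enumerate}
\item[(R1)] $x$ is a sum of physical vectors, each of trace $\lesssim T/k$;
\item[(R2)] $\|x-x^{\le3}\|_w\to0$.
\end{enumerate}

\begin{proposition}\label{prop:three}
Assume Eq.~\eqref{eq:range}. If $x$ and $x'$ are regular and $x_\gamma-x'_\gamma=o(T^{|\gamma|/2})$ for $|\gamma|=2,3$, then $f(x)-f(x')\to0$.
\end{proposition}
\begin{proof}
\emph{Step 1: a reference point with white noise.} Let $\ell_0=C_0T/k$. For each type $j$, take $\lfloor x_j/\ell_0^2\rfloor$ pieces of trace $\ell_0$, where $x_j$ is the corresponding coordinate of size two. For a large constant $C_0$, their total trace is at most $T/2$. Add white noise to obtain a physical vector $y$ of trace $T/2$, and put $x^\circ=y+w\mathbf e$. The coordinates of size two of $x-x^\circ$ are at most $\ell_0^2=o(T)$. The coordinates of $x^\circ$ of size $m\ge3$ contribute at most $Ck^2\sum_{m\ge3}(\ell_0^2/w)^m=O(T^3/k^4)$ to the squared norm. Hence $\|x^{\le3}-x^\circ\|_w=O(1)$.

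\emph{Step 2: a Gaussian representation.} Let $\xi_\gamma$, for $|\gamma|\ge2$, be independent circular complex Gaussians of variance $1/(a_\gamma w^{|\gamma|})$, and put $u\cdot\xi=\sum_{|\gamma|\ge2}u_\gamma\xi_\gamma$. We claim that there is a random variable $\Psi$ with $\E|\Psi|^2\le1$ such that
\begin{equation}\label{eq:rep}
f(x^\circ+u)=\E\big[\Psi e^{u\cdot\xi}\big]\qquad\text{whenever }u_\bullet=0 .
\end{equation}
The function $f(y+\cdot)$ has the form \eqref{eq:f}, with coefficients that satisfy $\sum_g|M'_t(g)|^2\le1$. Indeed, for $y=x(Y)$ they are the coefficients of the test $M'$ in the proof of Lemma~\ref{lem:deriv}, restricted to large local subspaces orthogonal to the supports of $Y$. The bound passes to limits. Separating the orbits of size one gives
\[
f(x^\circ+u)=\sum_t\frac1{t!}\sideset{}{'}\sum_{g\in S_t^2}c(g)u^g,\qquad c(g)=\sum_je^{-w}\frac{w^j}{j!}M'_{t+j}(g\oplus\mathrm{id}_j),
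\]
where the prime restricts to pairs without such orbits. By Jensen's inequality,
\[
\sum_t\frac{w^t}{t!}\sideset{}{'}\sum_g|c(g)|^2\le\sum_te^{-w}\frac{w^t}{t!}\sum_g|M'_t(g)|^2\le1 .
\]
Take $\Psi=\sum_t\frac{w^t}{t!}\sum'_gc(g)\bar\xi^{\,g}$. The number of pairs with $j_\gamma$ orbits of each class $\gamma$ is $t!/\prod_\gamma(j_\gamma!\,a_\gamma^{j_\gamma})$. Orthogonality of Gaussian monomials now gives Eq.~\eqref{eq:rep}, and shows that $\E|\Psi|^2$ equals the left side of the last display.

We have $\E|e^{u\cdot\xi}|^p=e^{p^2\|u\|_w^2/4}$. So $f(x^\circ+u)-f(x^\circ+u')\to0$ whenever $\|u\|_w=O(1)$ and $\|u-u'\|_w\to0$. This gives $f(x^{\le3})-f(x'^{\le3})\to0$. Under (R2), it also gives $f(x)-f(x^{\le3})\to0$. It remains to prove the latter under (R1); the same argument then applies to $x'$.

\emph{Step 3: truncation.} By grouping summands, write $x=\sum_{i=1}^qy^{(i)}$ with $q\lesssim k$ and traces at most $\ell\lesssim T/k$. Let $L=\lceil22\ell+\log^2k\rceil$, so that $L\ell^2/T\to0$. Let $y^{(i)}(s)$ be $y^{(i)}$ with each coordinate of size $m\ge2$ multiplied by $s^m$. Consider the polynomial $G(s_1,\dots,s_q)=f(\sum_iy^{(i)}(s_i))$.

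The vector $y^{(i)}(s)$ is a limit of $x(V'+s(V-V'))$, where $V\ge0$ and $V'$ is white noise of the same trace on orthogonal subspaces. Fix a set $\mc S$ of indices and put $s_i=1$ outside $\mc S$. By Lemma~\ref{lem:deriv}(i), the coefficient of $\prod_{i\in\mc S}s_i^{m_i}$ is at most $\prod_{i\in\mc S}(4\ell)^{m_i}/m_i!$ in modulus. Also $\sum_{m>L}(4\ell)^m/m!\le2^{-L}$. Let $G_L$ be the sum of the coefficients of $G$ that have degree at most $L$ in every variable. Inclusion--exclusion gives
\[
|f(x)-G_L|\le(1+2^{-L})^q-1\to0 .
\]

Put $\zeta_{im}=\sum_{|\gamma|=m}y^{(i)}_\gamma\xi_\gamma$. Its variance is at most $m!\,\ell^{2m}/w^m\le(m\ell^2/w)^m$. By Eq.~\eqref{eq:rep}, $G_L=\E[\Psi e^{-x^\circ\cdot\xi}\prod_iP_i]$, where $P_i$ is the sum of the Taylor coefficients of degree at most $L$ of $s\mapsto\exp(\sum_{m=2}^Ls^m\zeta_{im})$. Cauchy's estimate on $|s|=2$ gives
\[
P_i=(1+\varepsilon_i)\exp\Big(\sum_{m=2}^L\zeta_{im}\Big),\qquad|\varepsilon_i|\le2^{-L}\exp\Big(\sum_{m=2}^L2^{m+1}|\zeta_{im}|\Big).
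\]
Let $\varsigma=\sum_{m=2}^L2^{m+1}(m\ell^2/w)^{m/2}\le C\ell^2/T$. By convexity, $\E|\varepsilon_i|^p\le2\cdot2^{-Lp}e^{p^2\varsigma^2}$. Since $q\varsigma^2\lesssim k\delta^4\to0$, the $L^{4q}$ norm of $\varepsilon_i$ is at most $2^{2-L}$. By H\"older's inequality, $\prod_i(1+\varepsilon_i)-1$ has $L^4$ norm at most $(1+2^{2-L})^q-1\to0$. Moreover,
\[
\|x^{\le L}-x^{\le3}\|_w^2\le q^2\sum_{m=4}^L(m\ell^2/w)^m\lesssim k^2\delta^8\to0 .
\]
In particular, $e^{(x^{\le L}-x^\circ)\cdot\xi}$ is bounded in $L^4$. H\"older's inequality with exponents $2,4,4$ gives $G_L=f(x^{\le L})+o(1)$, and Step 2 gives $f(x^{\le L})=f(x^{\le3})+o(1)$.
\end{proof}

\begin{lemma}\label{lem:haar}
If $k=O(n)$ and $\rho\sim\pi_{d,k}$, then $x(T\rho)$ satisfies (R2) in probability.
\end{lemma}
\begin{proof}
Let $g\in\mc G_m$ with $m\le2T$, and let $h=g\oplus g^{-1}$, so that $|p_g|^2=p_h$. Put $N=\lfloor\nu^{3/2}\rfloor$, which exceeds $2T$. Equation~\eqref{eq:wick} and H\"older's inequality give
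\[
\E|p_g|^2\le\sum_{\pi\in S_{2m}}\nu^{-|\pi|-|\pi h_A|-|\pi h_B|}\le\prod_{u=h_A,\,h_B,\,h_A^{-1}h_B}\Big(\sum_\pi N^{-|\pi|-|\pi u|}\Big)^{1/3}.
\]
For an $N\times N$ standard complex Gaussian matrix $G$, the inner sum equals $\E\Tr[W_u(GG^\dagger/N^2)^{\otimes2m}]$. It is at most $C^mN^{-|u|}$, because $\E\|G\|^{4m}\le(CN)^{2m}$ for $m\le N$. Hence $\E|p_g|^2\le C^m\nu^{-\lambda(g)}$, where $\lambda(g)=|g_A|+|g_B|+|g_A^{-1}g_B|$. By Riemann--Hurwitz, $\lambda(g)\ge2m-2$.

Since $\sum_{\pi\in S_m}m^{-|\pi|}=\prod_{i<m}(1+i/m)\le2^m$, the same H\"older inequality gives $\sum_{g\in S_m^2}m^{-2\lambda(g)/3}\le4^m$. As $m^{2/3}\le\nu$, it follows that $\sum_{g\in\mc G_m}\nu^{-\lambda(g)}\le4^m(m^{2/3}/\nu)^{2m-2}$. Therefore
\[
\E\|x-x^{\le3}\|_w^2=\sum_{m=4}^{2T}\frac{(2T)^m}{m!}\sum_{g\in\mc G_m}\E|p_g|^2\le\nu^2\sum_{m=4}^{2T}\Big(\frac{CTm^{1/3}}{\nu^2}\Big)^m .
\]
Here $Tm^{1/3}/\nu^2=O(k^{-2/9})$, so the first term dominates. The sum is $O(T^4/k^6)\to0$.
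\end{proof}

\section{Comparison of Sums of Independent Terms}\label{sec:gauss}

Assume Eq.~\eqref{eq:range}, and let $q\lesssim k$, $\ell\lesssim T/k$, and $1/\epsilon\lesssim1$. The local dimension $N$ is arbitrary and $D=N^2$. Let $V_i^0,V_i^1$, for $i\le q$, be independent traceless Hermitian random matrices with invariant laws and trace norm at most $\ell$. For $s\in[0,1]$, independently let $V_i=V_i^1$ with probability $s$ and $V_i=V_i^0$ otherwise. Put
\[
Y_s=T\,\I/D+\sum_iV_i .
\]
Let $v$ be a convergent sequence in $\mathbb R^4$ with $|v|\to\Delta$. Put $K_2=\sqrt2\,(v_AS_A+v_BS_B+v_{AB}S_{AB})$ and $K_3=2\sqrt3\,v_\Gamma S_\Gamma$. We make three assumptions. The first two must hold with probability $1-k^{-\omega(1)}$, uniformly in $s$.
\begin{enumerate}
\item[(H1)] $Y_s\ge\epsilon T\,\I/D$, and this remains true if up to three terms are removed or replaced by other possible values.
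\item[(H2)] $\|Y_s\|,\|Y_s^\Gamma\|\lesssim T/k$. Both marginals have norm $\lesssim T/\sqrt k$, and norm $\lesssim T/k$ unless $v_A=v_B=0$.
\item[(H3)] With $\Lambda_{im}=\E(V_i^1)^{\otimes m}-\E(V_i^0)^{\otimes m}$, we have $\nn{T^{-m/2}\sum_i\Lambda_{im}-K_m/D^m}=o(\epsilon^{m/2})$ for $m=2,3$.
\end{enumerate}
In this appendix, $\mc P(Y)$, $F(Y)$, and $A_m(Y)$ are set to zero if $Y$ is not positive semidefinite.

\begin{proposition}\label{prop:gauss}
For any tests with $\E F(Y_0)\le\alpha+o(1)$, we have $\E F(Y_1)\le\Phi(\Phi^{-1}(\alpha)+\Delta)+o(1)$.
\end{proposition}
\begin{proof}
Write $Y=Y_s$ and $\Omega=\E\mc P(Y)$, and let a dot denote the derivative in $s$. All estimates are uniform in $s$ and in the test $M$.

\emph{Step 1: a Taylor estimate.} Invariance gives $\E V_i=0$. It also gives
\begin{equation}\label{eq:moment}
\nn{\E V_i^{\otimes m}}\le m!\,(C\ell)^m .
\end{equation}
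Indeed, the square of the left side is $D^m\E[\Tr(VV')]^m$ for two independent copies $V,V'$. By convexity, this is at most $D^m\ell^{2m}\max_{\psi,\phi}\E|\langle\psi|U_A\otimes U_B|\phi\rangle|^{2m}$. Linear forms in a Haar unitary are sub-Gaussian, so the average over $U_A$ is at most $m!(C/N)^m[\Tr(\psi_BU_B\phi_BU_B^\dagger)]^m$. By convexity, the average of the last factor is at most $m!/N^m$. This proves Eq.~\eqref{eq:moment}.

Let $\mc S$ contain at most three indices, and put $H=\sum_{i\in\mc S}V_i$. Let $J$ act on $m\le3$ copies and be of one of two kinds. Either $J$ is deterministic, and we put $j_0=\nn J$. Or $J$ is $K_m$ times a tensor product of $m-a$ factors $\I/D$ and $a$ factors $V_i$ with $i\in\mc S$, and we put $j_0=\ell^a$. Let $\mc E$ be the event that the inequality in (H1) holds for all removals and replacements of the terms in $\mc S$. This event is independent of those terms. Put $L=\lceil33\ell+\log^2k\rceil$. Lemma~\ref{lem:deriv}(i) controls both the complement of $\mc E$ and the Taylor terms beyond order $L$, so
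\begin{equation}\label{eq:taylor}
\E\Tr[A_m(Y)J]=\sum_{b=0}^Lt_b+O(j_0k^{-\omega(1)}),\qquad t_b=\frac1{b!}\Tr\Big(\E[1_{\mc E}A_{m+b}(Y-H)]\ \E[J\otimes H^{\otimes b}]\Big).
\end{equation}
By Eq.~\eqref{eq:moment}, $\nn{\E[J\otimes H^{\otimes b}]}\le Cj_0(b+3)!(C\ell)^b$. Lemma~\ref{lem:deriv}(iii) then gives
\[
|t_b|\le Cj_0(\epsilon T)^{-m/2}(b+1)^5\sqrt{b!}\,\big(C\ell/\sqrt{\epsilon T}\big)^b .
\]
Since $L\ell^2/(\epsilon T)\to0$, for each fixed $b_0$ we obtain
\begin{equation}\label{eq:tail}
\sum_{b=b_0}^L|t_b|\lesssim j_0\,T^{-m/2}\delta^{b_0}.
\end{equation}

\emph{Step 2: the derivative.} Put $Y_{-i}=Y-V_i$. Then
\[
\Tr(M\dot\Omega)=\sum_i\E\big[F(Y_{-i}+V_i^1)-F(Y_{-i}+V_i^0)\big].
\]
Expand both terms as in Eq.~\eqref{eq:taylor}, with $m=0$. Orders zero and one cancel. Orders four and higher contribute $\lesssim k\delta^4\to0$ in total. Orders $m=2,3$ give $\Tr[\E A_m(Y_{-i})\Lambda_{im}]/m!$. We replace $Y_{-i}$ by $Y$ using Eq.~\eqref{eq:taylor} with $J=\Lambda_{im}$, for which $t_1=0$. The total error is $\lesssim k\delta^{m+2}\to0$. Now (H3) and Lemma~\ref{lem:deriv} give
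\begin{equation}\label{eq:dot}
\Tr(M\dot\Omega)=\sum_{m=2,3}\frac{T^{-m/2}}{m!}\,\E\Tr\big[A_m(Y)K_m(T\I/D)^{\otimes m}\big]+o(1).
\end{equation}

Next we replace $(T\I/D)^{\otimes m}$ by $Y^{\otimes m}$. Expand the difference into terms in which $a\ge1$ slots hold matrices $V_i$, with $r\le a$ distinct indices. There are $O(q^r)$ such terms. By Eq.~\eqref{eq:tail}, their contribution to Eq.~\eqref{eq:dot} is
\[
\lesssim q^r\,T^{-m/2}\,T^{m-a}\,\ell^a\,T^{-m/2}\delta^{b_0}\lesssim k^{r-a}\delta^{b_0}.
\]
If $r<a$, this vanishes with $b_0=0$. If $r=a$, then $\E J=0$, so $t_0=0$ and we may take $b_0=1$. By Lemma~\ref{lem:deriv}(ii), with $X'$ as in Lemma~\ref{lem:clt},
\begin{equation}\label{eq:score}
\Tr(M\dot\Omega)=\E\langle MX'\rangle_Y+o(1).
\end{equation}

\emph{Step 3: removing the dependence on $Y$.} Let $Z$ be the observable $X$ of Lemma~\ref{lem:clt}, with each centering constant $p_i(Y/T)$ replaced by its expectation. Then $Z$ does not depend on $Y$, and $Z-X$ is a random scalar.

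To bound this scalar, add $V_i$ to $Y_{-i}$. By (H2), each $\Tr Y_j^2$ that occurs in $Z$ changes by $\lesssim(T/k)^2$. The change in $\Tr(Y^\Gamma)^3$ is $3\Tr(QV_i)$, with $Q=[(Y_{-i}^\Gamma)^2]^\Gamma$, plus terms $\lesssim(T/k)^3$. Equation~\eqref{eq:moment} gives $\E_{V_i}[\Tr(QV_i)]^2\le C\ell^2\|Q\|_2^2/D\le C\ell^2\|Y_{-i}^\Gamma\|^4$. When (H2) fails, all these quantities are bounded by a power of $k$. The Efron--Stein inequality therefore yields
\[
\Var\Tr Y_j^2\lesssim k(T/k)^4,\qquad\Var\Tr(Y^\Gamma)^3\lesssim k(T/k)^6 .
\]
These variances are $o(T^2)$ and $o(T^3)$, so $\E(Z-X)^2\to0$.

Under (H1) and (H2), the state $\rho=Y/T$ has $\kappa\to0$, $\theta\lesssim1/k$, $p_{AB}\lesssim1/k$, and $\|\rho^\Gamma\|_4^4\le p_{AB}^2$. Hence Lemma~\ref{lem:clt} applies. On the exceptional event, second moments are again bounded by a power of $k$. It follows that, in the state $\Omega$, the observable $Z$ converges in law and in second moment to $\Delta\,\mathsf G$, where $\mathsf G$ is standard normal. It also follows that $X'$ may be replaced by $Z$ in Eq.~\eqref{eq:score}. As $M$ is arbitrary and $\dot\Omega$ is Hermitian,
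\begin{equation}\label{eq:ode}
\|\dot\Omega-Z\Omega\|_1\to0,\qquad\|[Z,\Omega]\|_1\to0 .
\end{equation}

\emph{Step 4: a differential inequality.} Put $P(s)=\Tr(M\Omega)$. Fix $z\in\mathbb R$ and $\eta>0$. Choose real, smooth, compactly supported functions $u_\pm$ such that $u_\pm^2$ are within $\eta$ of the positive and negative parts of $x-z$, in $L^2$ of the limiting law. Fourier inversion gives $\|[u_\pm(Z),\Omega]\|_1\le C\|[Z,\Omega]\|_1\to0$. Hence $\Tr[Mu_\pm(Z)^2\Omega]$ is within $o(1)$ of $\Tr[Mu_\pm(Z)\Omega u_\pm(Z)]$, which lies between $0$ and $\Tr[u_\pm(Z)^2\Omega]$. By Cauchy--Schwarz, replacing $Z-z$ by $u_+(Z)^2-u_-(Z)^2$ costs at most $2\eta+o(1)$. As $\eta$ is arbitrary, Eq.~\eqref{eq:ode} gives
\[
\dot P\le zP+\E(\Delta\,\mathsf G-z)_++o(1).
\]
The infimum of the main term over $z$ is $\Delta\,\Phi'(\Phi^{-1}(P))$. Finitely many values of $z$ approximate it uniformly for $P\in[0,1]$. Thus $\dot P\le\Delta\,\Phi'(\Phi^{-1}(P))+o(1)$. The corresponding differential equation is locally Lipschitz on $(0,1)$ and has the solution $\Phi(\Phi^{-1}(\alpha)+\Delta s)$. Comparison with this solution proves the proposition.
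\end{proof}

\section{Sample Complexity Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:main}(a). Averaging a test over local unitaries preserves its level and its detection probability, so we take it to be invariant. Along a subsequence, either $k/n\to\infty$ or $k=O(n)$.

\subsection{The case $k/n\to\infty$}

Let $\epsilon=\max\{(n/k)^{1/4},1/\log k\}$ and $q=\lceil(1-\epsilon)^2k\rceil$. Let $\rho\sim\pi_{d,k}$, and let $\rho'=\epsilon\I/d+(1-\epsilon)\rho''$ with $\rho''\sim\pi_{d,q}$. We first show that
\begin{equation}\label{eq:addnoise}
\E F(T\rho)=\E F(T\rho')+o(1).
\end{equation}
Both laws are invariant under $U(d)$, so for this comparison we may average the test over $U(d)$. Its response then depends only on the eigenvalues $\lambda_i$. Regard the averaged test as acting on the first party of $\sum_i\lambda_i\proj{ii}$, whose connected invariants of size $m$ all equal $\sum_i\lambda_i^m$. By Fact~\ref{fact:random}, both spectra are $O(1/k)$, their second moments differ by $O(k^{-2})$, and their third moments differ by $o(k^{-2})$. Both vectors of invariants satisfy (R1), so Proposition~\ref{prop:three} gives Eq.~\eqref{eq:addnoise}.

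Normalizing the columns of a Gaussian matrix gives $\rho''=\sum_{i\le q}w_i\psi_i$, where the $\psi_i$ are independent Haar-random pure states, independent of the weights. With probability $1-o(1)$, all $w_i=(1+o(1))/q$. Fix such weights and put $u_i=(1-\epsilon)w_i$. We apply Proposition~\ref{prop:gauss} with $N=n$ and
\[
V_i^1=Tu_i(\psi_i-\I/d),\qquad V_i^0=Tu_i(\phi_i^A-\I/n)\otimes(\phi_i^B-\I/n),
\]
where the $\phi_i^A,\phi_i^B$ are independent Haar-random pure states.

For a fixed set of indices, let $H_A=\sum u_i(\phi_i^A-\I/n)$, and define $H_B$ likewise. Bernstein's inequality and a net of the unit sphere give $\|H_A\|,\|H_B\|\le C/\sqrt{nk}=o(\epsilon/n)$, with probability $1-e^{-n}$. Changing three terms adds only $O(1/k)=o(\epsilon/n)$. Take the set of indices at which $V_i=V_i^0$. Then
\[
Y_s/T=\sum_iu_i\tau_i+\frac{\epsilon\I}{d}-H_A\otimes\frac{\I}{n}-\frac{\I}{n}\otimes H_B,
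\]
where $\tau_i$ is $\psi_i$ or $\phi_i^A\otimes\phi_i^B$. This proves (H1) with $\epsilon/2$. The last three terms equal $(\frac{\epsilon\I}{2n}-H_A)\otimes\frac\I n+\frac\I n\otimes(\frac{\epsilon\I}{2n}-H_B)$, a sum of two positive product operators. So $Y_0/T$ is separable with probability $1-o(1)$, and $\E F(Y_0)\le\alpha+o(1)$.

By invariance, $\E V_i^2$ and $\E(V_i^\Gamma)^2$ are at most $\ell^2\I/d$, with $\ell=CT/k$. The corresponding bound for the marginals is $\ell^2\I/n$. Since $k/C\le d\le k^2$, the matrix Bernstein inequality gives (H2), where we take $v_A=v_B=v_{AB}=0$.

For a Haar-random pure state $\psi$ in dimension $N'$, and $m=2,3$, the operator $N'^m\E(\psi-\I/N')^{\otimes m}$ is within $O(1/N')$ in operator norm of the sum of the $W_\pi$ over all $m$-cycles. Hence
\[
T^{-1}\nn{\textstyle\sum_i\Lambda_{i2}}=O\Big(\frac T{kn}\Big),\qquad
T^{-3/2}\sum_i\Lambda_{i3}=-\frac{2T^{3/2}\sum_iu_i^3}{d^3}\big(S_\Gamma+O(1/n)\big).
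\]
Both errors are $O(k^{-1/6})$. So (H3) holds with $v_\Gamma=-T^{3/2}\sum_iu_i^3/\sqrt3\to-\Delta_3=-\Delta$. Since $Y_1=T\rho'$, Proposition~\ref{prop:gauss} and Eq.~\eqref{eq:addnoise} finish this case.

\subsection{The case $k=O(n)$}

By Fact~\ref{fact:random} and Lemma~\ref{lem:haar}, $x(T\rho)$ is regular in probability. The purities of $\rho$ are within $o(1/T)$ of
\[
(p^1_A,p^1_B,p^1_{AB})=(1/n,\,1/n,\,1/k).
\]
If $k>n$, put $p^0_j=p^1_j$. If $k\le n$, put $p_j^0=p_*:=\frac13(\frac1k+\frac2n)$ for all three $j$. In both cases,
\begin{equation}\label{eq:D2}
\frac{T^2}2\sum_j(p_j^1-p_j^0)^2\to\Delta_2^2 .
\end{equation}
We construct one separable state $\sigma$ on $\mathbb C^n\otimes\mathbb C^n$ whose purities are within $o(1/T)$ of $p^0$. We then replace $\sigma$ and $\rho$ by models to which Proposition~\ref{prop:gauss} applies.

\emph{Small blocks.} These are needed only if $\Delta_3>0$. In that case $T\asymp k^{4/3}$, and finiteness of $\Delta_2$ forces $k/n\ge1-O(k^{-1/3})$. Say that a state has \emph{profile} $(a,b,c)$ up to $\eta$ if its purities are $(a,a,b)$ within $O(\eta a)$, and the following hold within $O(\eta a^2)$:
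\[
\Tr\rho_A^3=\Tr\rho_B^3=\Tr[\rho(\rho_A\otimes\rho_B)]=a^2,\quad\Tr(\rho^2\rho_A)=\Tr(\rho^2\rho_B)=ab,\quad\Tr\rho^3=b^2,\quad p_\Gamma=c .
\]
These are all the connected invariants of size three. By Fact~\ref{fact:random}, $\rho\sim\pi_{d,k}$ has profile $(1/n,1/k,0)$ up to $n^{-1/2}$.

Let $R=\lceil\log^{20}k\rceil$, $\eta=R^{-1/3}$, and $R'=\lceil(1+C_1\eta)Rk/n\rceil\ge R$, with $C_1$ a large constant. Let $\omega^1$ be a typical sample of $\pi_{R^2,R'}$. It has profile $(1/R,1/R',0)$ up to $\eta$. For subsets $\mc A,\mc B\subset\mathbb Z_{R'}$ of size $R$, define the separable state
\[
\omega^0=\frac1{R'}\sum_{j\in\mathbb Z_{R'}}\proj{a_j}\otimes\proj{b_j},\qquad
|a_j\rangle=\frac1{\sqrt R}\sum_{s\in\mc A}e^{2\pi ijs/R'}|s\rangle,\quad|b_j\rangle=\frac1{\sqrt R}\sum_{t\in\mc B}e^{2\pi ijt/R'}|t\rangle .
\]
Its marginals are exactly $\I/R$. The nonzero eigenvalues of $\omega^0$ and of $(\omega^0)^\Gamma$ are $R^{-2}\#\{(s,t)\in\mc A\times\mc B:s\pm t=u\}$, for $u\in\mathbb Z_{R'}$. For independent uniformly random subsets, these counts are hypergeometric with mean $R^2/R'$. By Hoeffding's inequality, some choice makes all of them deviate by at most $R^{2/3}$. Then $\omega^0$ has profile $(1/R,1/R',1/R'^2)$ up to $\eta$. For large $C_1$, it also has $Rp_{AB}(\omega^0)\le n/k$.

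\emph{The separable state.} If $k\le n$, let $\sigma=\sum_i\lambda_i\proj{ii}$. Choose $\lfloor1/p_*\rfloor$ equal weights and at most one smaller weight so that $\sum_i\lambda_i^2=p_*$. This needs at most $n$ terms, because $p_*\ge1/n$. All connected cubic invariants equal $(1+o(1))p_*^2$.

If $k>n$, then $\Delta_3>0$. Let $\sigma$ be the direct sum of $r$ blocks $(R/n)\omega^0$ and $n-rR$ one-dimensional blocks of weight $1/n$. Its marginals are $\I/n$. As $r$ increases from $0$ to $\lfloor n/R\rfloor$, its purity moves in steps of size $O(R/n^2)$ from $1/n$ to at most $1/k+O(R/n^2)$. Choose $r$ so that $p_{AB}=1/k+O(R/n^2)$. If $\mu$ is the total weight of the one-dimensional blocks, this forces $\mu(1-n/k)\to0$. Thus either these blocks have vanishing weight or $k/n\to1$, and in both cases they do not affect the leading order of the cubic invariants.

For both constructions, $x(T\sigma)$ is regular by (R1). When $\Delta_3>0$, the state $\sigma$ has profile $(1/n,1/k,1/k^2)$ up to $o(1)$.

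\emph{The models.} We choose $q$ and physical vectors $y^0,y^1$ such that the quadratic coordinates of $qy^a$ are exactly $T^2p_j^a$, for $a=0,1$.

If $\Delta_3=0$, then $k<n$. Take $q=\lfloor k/100\rfloor$ and $\epsilon=1/2$. Let $y^a$ be the sum of one piece of each type $j$, with trace $T(p_j^a/q)^{1/2}$. All cubic coordinates of $qy^a$, $x(T\sigma)$, and $x(T\rho)$ are $O(T^3/k^2)=o(T^{3/2})$.

If $\Delta_3>0$, take
\[
\epsilon=1/\log k,\qquad q=\lfloor(1-2\epsilon)^2n/R\rfloor,\qquad\ell_1=(1-C_2\eta)\,T\sqrt{R/(qn)} .
\]
For large $C_2$, the quadratic coordinates of $q\,x(\ell_1\omega^a)$ fall short of $T^2p_j^a$ by nonnegative amounts $O(\eta T^2/n)$. Let $y^a$ be $x(\ell_1\omega^a)$ plus $R$ equal pieces of each type, chosen to close these gaps. Each piece has trace $O(\sqrt\eta\,T/n)$. In $qy^a$, the pieces add $O(\sqrt\eta\,T)=o(\epsilon T)$ to the trace and $O(\eta^{3/2}T^3/n^2)$ to the cubic coordinates. Since $q\ell_1^3/R^2=(1+o(1))T^3/n^2$, the cubic coordinates of $qy^0$ and $qy^1$ agree with those of $T\sigma$ and $T\rho$, respectively, within $o(T^{3/2})$. They agree with each other within $O(\eta T^{3/2})$, except at $p_\Gamma$, where the difference is $(1+o(1))T^3/k^2$.

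In either case $qy^a_\bullet\le(1-\epsilon)T$, and $x^a=qy^a+(T-qy^a_\bullet)\mathbf e$ is regular by (R1). Proposition~\ref{prop:three} gives
\begin{equation}\label{eq:models}
f(x^0)=F(T\sigma)+o(1)\le\alpha+o(1),\qquad f(x^1)=\E F(T\rho)+o(1).
\end{equation}

\emph{Comparison of the models.} For each fixed $k$, approximate $y^a$ as closely as needed by $x(B^a)$, where $B^a\ge0$ has the same trace. Embed $B^a$ in $\mathbb C^N\otimes\mathbb C^N$, and put $V_i^a=U_i^aB^aU_i^{a\dagger}-(\Tr B^a)\I/D$ with independent local Haar unitaries $U_i^a$. Assumption (H1) holds with certainty.

Let $N\to\infty$ with $k$ fixed. The local supports of the $q$ rotated matrices become orthogonal in probability. Hence $x(Y_a)$ converges to the chosen approximation of $x^a$, and (H2) holds with probability as close to one as we wish. The Weingarten formula \cite{CS} gives $D^m\E(V_i^a)^{\otimes m}=\sum_{g\in\mc G_m}p_{g^{-1}}(B^a)W_g+o(1)$ for $m=2,3$. For large enough $N=N(k)$, assumption (H3) therefore holds with $v_j=T(p_j^1-p_j^0)/\sqrt2$ and $v_\Gamma\to-\Delta_3$. When $\Delta_3>0$, this uses $\eta=o(\epsilon^{3/2})$. By Eq.~\eqref{eq:D2}, $|v|\to\Delta$. Proposition~\ref{prop:gauss} and Eq.~\eqref{eq:models} prove Theorem~\ref{thm:main}(a). \hfill$\square$

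\section{Sample Complexity Upper Bound}\label{sec:upper}

We prove Theorem~\ref{thm:main}(b). The protocol works as follows.
\begin{enumerate}
\item Measure $\hat p_A$, $\hat p_B$, $\hat p_{AB}$, and $\hat p_\Gamma$.
\item Output ``uncertain'' if $\hat p_{AB}>k^{-0.95}$ or $\max(\hat p_A,\hat p_B)>\nu^{-0.95}$.
\item Otherwise, output ``entangled'' exactly when $\Delta_2Z_2+\Delta_3Z_3>\Delta\,\Phi^{-1}(1-\alpha)$, with $Z_2,Z_3$ from Eq.~\eqref{eq:Z23}.
\end{enumerate}

\emph{Soundness.} Take any sequence of separable states, and pass to subsequences as needed. If some purity $p_j$ exceeds twice its threshold, then $\Var\hat p_j=o(p_j^2)$ by Eq.~\eqref{eq:var}. Step 2 then rejects with probability tending to one.

Otherwise $\kappa\to0$. Since $\nu\ge\sqrt k$, we have $\theta=O(k^{-0.475})$ and $T\theta p_{AB}=O(k^{4/3-1.425})\to0$. If $\Delta_2>0$, then $\nu=k$, and $T\Tr\rho_A^3$ and $T\Tr\rho_B^3$ obey the same bound. Equation~\eqref{eq:var} also gives $\hat p_{AB}^{\,2}-p_{AB}^2=O(p_{AB}/T+T^{-2})=o(T^{-3/2})$ in probability. As $\rho^\Gamma\ge0$, we have $\|\rho^\Gamma\|_4^4\le p_\Gamma^{4/3}$.

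Suppose that $\Delta_3=0$ or $p_\Gamma\le k^{-1.8}$. In the second case, $T^2\theta\|\rho^\Gamma\|_4^4=O(k^{8/3-2.875})\to0$. In either case Lemma~\ref{lem:clt} applies. It shows that
\[
\Delta_2Z_2+\Delta_3Z_3-\mu_0,\qquad
\mu_0=\frac{\Delta_2T}{\sqrt3}\Big(p_{AB}-\frac{p_A+p_B}2\Big)+\frac{\Delta_3T^{3/2}}{\sqrt3}\big(p_{AB}^2-p_\Gamma\big),
\]
converges to a centered normal variable of variance $\Delta_2^2\cdot\frac23(1+\frac14+\frac14)+\Delta_3^2=\Delta^2$. By Fact~\ref{fact:EC}, $\mu_0\le0$. The false-alarm probability is therefore at most $\alpha+o(1)$.

Suppose instead that $\Delta_3>0$ and $p_\Gamma>k^{-1.8}$. Then $T^{3/2}p_\Gamma\to\infty$ and $p_{AB}^2=o(p_\Gamma)$, and Eq.~\eqref{eq:var} gives $\Var\hat p_\Gamma=o(p_\Gamma^2)$. Hence $Z_3\to-\infty$ in probability, while $\Delta_2Z_2$ is bounded above in probability. The false-alarm probability tends to zero.

\emph{Completeness.} Let $\rho\sim\pi_{d,k}$. By Fact~\ref{fact:random} and Eq.~\eqref{eq:var}, Step 2 is passed with probability tending to one. Lemma~\ref{lem:clt} applies, since $\theta$ and $p_{AB}$ are $O(1/k)$ and $\|\rho^\Gamma\|_4^4\le p_{AB}^2$. Fact~\ref{fact:random} gives
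\[
p_{AB}^2-p_\Gamma=\frac{1-k/d+o(1)}{k^2}.
\]
If $\Delta_2>0$, then $k<n$, so $k/d\to0$ and the first term of $\mu_0$ tends to $\Delta_2^2$. In all cases, $\mu_0=(1-k/d)\Delta^2+o(1)$. The detection probability is $\Phi(\Phi^{-1}(\alpha)+(1-k/d)\Delta)+o(1)$. \hfill$\square$

\section{Locally Randomized GHZ States}

We prove Corollary~\ref{cor:GHZ}. Both moment operators are supported on the symmetric subspace $\bigoplus_\lambda Q_\lambda^{AB}\otimes Q_\lambda^C$, where $Q_\lambda$ denotes an irreducible representation of the unitary group. Both commute with $U_C^{\otimes T}$. Their difference thus has the form $\bigoplus_\lambda X_\lambda\otimes\I$, and tracing out $C$ preserves its trace norm. The required distance is therefore the largest value of $\E\Tr(M\rho^{\otimes T})-\Tr(M\sigma^{\otimes T})$ over invariant $0\le M\le\I$, where $\rho\sim\pi_{n^2,n}$ and $\sigma=\frac1n\sum_i\proj{ii}$.

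The distance is monotone in $T$, so we may again assume that $\Delta^2=T^3/(3n^4)$ has a positive finite limit. For $k=n$, Appendix~\ref{sec:lower} uses the level condition only at this very state $\sigma$. Hence the distance is at most
\[
\sup_\alpha\big[\Phi(\Phi^{-1}(\alpha)+\Delta)-\alpha\big]+o(1)=2\Phi(\Delta/2)-1+o(1).
\]
The protocol of Appendix~\ref{sec:upper} with $\alpha=\Phi(-\Delta/2)$ attains this value. \hfill$\square$

\end{document}
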